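# Sharp Sample Complexities for Fast Learning of Unate Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Discrete Function Learning (DFL) algorithm learns OR/AND Boolean networks (BNs) quickly from sufficiently many samples, but it has been observed to slow down at intermediate sample sizes. We ask how many samples make it fast, and which functions need the most. We prove that, among all unate functions with $k$ inputs, OR and AND are the hardest for its greedy search, at every level of output noise. Without noise, $(1+o(1))2^k\log_2 n$ samples suffice for any unate function of $k=o(\log n)$ out of $n$ variables. With a suitable limit on backtracking, $(1+o(1))\,k\log_2 n/h(2^{-k})$ samples suffice, where $h$ is the binary entropy, and the time per gene is $O(n^{2.443})$. No algorithm, however slow, has a smaller worst-case leading constant. We also determine the exponent of the run time of DFL for every fixed Boolean function above its identification threshold, which accounts for a slowdown of the kind observed. Finally, the largest ratio between the sample thresholds of greedy and exhaustive search on a unate function is $\Theta(k/\log k)$.

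**Keywords:** Boolean networks; unate functions; mutual information; sample complexity; time complexity

## 1. Introduction

In a Boolean network (BN) model of a gene regulatory network, the next state of each of $n$ genes is a Boolean function of a few regulators [1]. If each regulator acts only as an activator or only as a repressor, the function is called *unate*. For example, every function in the *Escherichia coli* network studied by Heckel *et al.* [2] is unate. The learning problem is to find the $k$ regulators of each gene, and its function, from $N$ state transitions.

Earlier guarantees for this problem are compared in Table 1. Akutsu *et al.* [3] showed that exhaustive search needs $O(k4^k\log n)$ random samples. The theory of screening experiments, developed by Malyutov and others [4,5], gives the exact threshold of exhaustive search for a fixed function. It also gives a threshold for testing each variable separately. Beretta *et al.* [6] found the optimal order of the sample size for approximate feature selection, again by exhaustive search.

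For unate functions, correlations give much faster methods [7–10]. These correlations can be of order $2^{-k}$, so the standard analysis uses $O(4^k\log n)$ samples. If the function is known to be OR, the elimination rule of group testing needs about $2^k\log n$ samples [11]. Arpe and Reischuk [12] characterized the functions learned by a greedy set-cover method. Tan *et al.* [13] nearly characterized those learned by greedy regression trees, with sample bounds that depend on the signal strength of the function.

**Table 1.** Guarantees for learning one gene from noiseless uniform samples. Times omit factors depending only on $k$, $N$ and $\log n$.

| Functions | Samples | Time | Reference |
|---|---|---|---|
| all | $O(k4^k\log n)$ | $n^k$ | [3] |
| any fixed function | exact threshold | $n^k$ | [4,5] |
| unate | $O(4^k\log n)$ | $n$ | correlation methods [7–10] |
| OR | $(1+o(1))2^k\log n$ | $n$ | [11] |
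| OR/AND | sufficiently many | $n$ | [14] |
| unate | $(1+o(1))2^k\log n$ | $n$ | Theorem 5 |
| unate | $(1+o(1))\,k\log n/h(2^{-k})$, optimal | $n^{2.443}$ | Theorem 6 |

Zheng and Kwoh [14] analyzed the DFL algorithm, which adds variables greedily by mutual information (MI) and backtracks when necessary. They computed the MI between an OR function and one of its inputs. From it they deduced that OR/AND BNs are learned in $O(k(N+\log n)n^2)$ time as $N\to\infty$. They also reported that the run time rises sharply at intermediate sample sizes and then falls again ([14], Figure 9).

These findings raise a question: *how many samples does the search need in order to be fast, and which functions need the most?* In this work, we show that the OR/AND functions of [14] are exactly the worst case among unate functions. The MI computed there therefore gives a sharp sample bound for the whole class. We then determine the run time below this bound. Finally, we show that limited backtracking attains the optimal worst-case sample size in polynomial time, with an exponent independent of $k$.

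## 2. Background and Theoretical Foundation

Bold capitals denote sets of variables. A hat marks a quantity computed from the empirical distribution of the samples. Logarithms have base two, except for $\ln$, and $h(p)=-p\log p-(1-p)\log(1-p)$. We write *w.h.p.* for "with probability tending to one as $n\to\infty$".

### 2.1. Unate BNs

A Boolean function is *unate* if it becomes nondecreasing after some of its inputs are negated. Fixing inputs of a unate function leaves a unate function. As in [14], a *generalized OR/AND function* is an OR or an AND of all its inputs, some of which may be negated. Equivalently, it takes one of its two values at exactly one point.

### 2.2. Two Inequalities on the Boolean Cube

Let $A\subset\{0,1\}^m$ have size $a$, where $1\le a\le 2^{m-1}$, and put $\mu=a/2^m$. Let $b_j$ be the number of edges in direction $j$ with exactly one endpoint in $A$.

**Theorem 1 (Edge-isoperimetric inequality [15,16])** *We have $\sum_j b_j\ge a\log(1/\mu)$, with equality only if $A$ is a subcube.*

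**Theorem 2 (Kahn, Kalai and Linial [17])** *There is an absolute constant $C_0>0$ such that $\sum_j(b_j/2^m)^2\ge C_0\,\mu^2(\log m)^2/m$.*

Influence inequalities have also been used to bound the progress of greedy decision trees [18].

### 2.3. Problem Definition

Let $\mathbf V=\{X_1,\dots,X_n\}$ consist of independent fair bits. The next state of a given gene is

$$Y=f(\mathbf P)\oplus E .$$

Here $\mathbf P\subseteq\mathbf V$ is the set of its $k$ *parents*, and $f$ depends on each of them. The noise bit $E$ is independent and equals one with probability $\eta<1/2$. We take $\eta=0$ unless noise is mentioned.

**Definition 1** *Given $N$ independent samples of $(\mathbf V,Y)$, the learning problem is to output $\mathbf P$ and $f$. A set $\mathbf S\subseteq\mathbf V$ is consistent if $\hat H(Y|\mathbf S)=0$.*

The $N$ observed values of a variable form its *column*.

### 2.4. Data Quantity

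The threshold of exhaustive search is

$$c_*(f)=\max_{\mathbf U\subsetneq\mathbf P}\frac{k-|\mathbf U|}{H(Y|\mathbf U)} .$$

**Theorem 3 (Malyutov; see [4,5])** *Fix $f$ and let $N/\log n\to c$. If $c>c_*(f)$, then w.h.p. $\mathbf P$ is the only consistent set of size at most $k$. If $c<c_*(f)$ and the parents are placed uniformly at random, then no algorithm finds $\mathbf P$ w.h.p.*

The Appendix includes the short proof of this version.

## 3. Methods

### 3.1. The DFL Algorithm with Limited Branching

Table 2 defines the algorithm $\mathrm{DFL}_B$ for an integer $1\le B\le n$. It starts with Search($\emptyset$), and ties may be broken arbitrarily.

**Table 2.** The routine Search($\mathbf U$).

| Step | Action |
|---|---|
| 1 | Compute the *score* $\hat I(Z;Y\mid\mathbf U)$ of every $Z\in\mathbf V\setminus\mathbf U$. |
| 2 | If some $\mathbf U\cup\{Z\}$ is consistent, output it with its observed truth table and halt. |
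| 3 | If $\mathbf U$ has fewer than $k-1$ elements, call Search($\mathbf U\cup\{Z\}$) for the $B$ best variables $Z$, in decreasing order of score. |

The choice $B=n$ imposes no limit and gives the DFL algorithm of [14]. Limiting the breadth is a standard device in heuristic search [19]. Each call takes $O(n(N+\log n))$ time if the samples are kept grouped by the value of $\mathbf U$. The total time per gene is therefore

$$O\big(kB^{k-1}n(N+\log n)\big).\tag{1}$$

### 3.2. The Greedy Round

The *greedy round* starts from the empty set and adds a variable of largest score $k$ times. It is the first descent of DFL, and it is also defined for noisy data. It *succeeds* if it selects $\mathbf P$.

For fixed $f$, let $c_g(f,\eta)$ be the infimum of all $c_0$ such that the greedy round succeeds w.h.p. whenever $N/\log n\to c>c_0$. For $\mathbf U\subsetneq\mathbf P$, define the *gain*

$$G(\mathbf U)=\max_{X\in\mathbf P\setminus\mathbf U}I(X;Y|\mathbf U).$$

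A value $\mathbf u$ of $\mathbf U$ is *open* if $H(Y|\mathbf U=\mathbf u)>0$. The number of open values is denoted by $r(\mathbf U)$. It is at least one.

## 4. The Sample and Time Complexities for Learning Unate BNs

This section states the results, beginning with the extremal inequality for MI. All proofs are in the Appendix.

### 4.1. The MI in Unate BNs

The MI between one input of a $k$-input OR function and its noisy output is

$$\gamma_k(\eta)=h\big(\eta+(1-2\eta)2^{-k}\big)-\tfrac12h(\eta)-\tfrac12h\big(\eta+(1-2\eta)2^{1-k}\big).$$

The number $\gamma_k=\gamma_k(0)$ is the quantity in Theorem 11 of [14]. We also put $c_k=k/h(2^{-k})$, which is the value of $c_*$ for OR. For $k\ge2$,

$$\frac{2^k}{1+(\log e)/k}\le c_k<2^k-1\le\frac1{\gamma_k}\le2^k.\tag{2}$$

Heckel *et al.* [2] showed that every relevant input of a unate function has positive MI with the output. The next theorem gives the exact minimum of the sum of these values.

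**Theorem 4** *Let $g$ be a nonconstant unate function on $\{0,1\}^m$, and let $Y=g(X_1,\dots,X_m)\oplus E$ with $0\le\eta<1/2$. Then*

$$\sum_{j=1}^m I(X_j;Y)\ge m\gamma_m(\eta).$$

*Equality holds if and only if $g$ is a generalized OR/AND function of all $m$ variables.*

**Corollary 1** *If $f$ is unate and $\mathbf U\subsetneq\mathbf P$, then $G(\mathbf U)\ge\gamma_k(\eta)$. Equality holds only if $\mathbf U=\emptyset$ and $f$ is a generalized OR/AND function. If $\eta=0$, then also $G(\mathbf U)\ge r(\mathbf U)\gamma_k$.*

The bias of an empirical score grows with $r(\mathbf U)$. Corollary 1 shows that the gain grows at least as fast.

### 4.2. The Sample Complexity for Unate BNs

**Theorem 5** *Let $f$ be unate with $k\ge 1$ inputs. Let $0<\epsilon\le1$ and $0<\delta<1$, and put $\xi=k+\log(8/\delta)$. If*

$$N\ge(1+\epsilon)\max\left\{\frac{\log(n/B)}{\gamma_k},\;c_k\log n\right\}+\frac{32\cdot2^k\xi}{\epsilon},\tag{3}$$

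*then $\mathrm{DFL}_B$ outputs $\mathbf P$ and $f$ with probability at least $1-\delta$.*

The choice $B=1$ extends the time bound of [14] to all unate BNs, with an explicit sample size.

**Corollary 2** *Suppose that every function of a BN is nonconstant and unate, with at most $k$ inputs. If $N\ge2^k(66\log n+32k+96)$, then, with probability at least $1-1/n$, DFL learns the entire network in $O(k(N+\log n)n^2)$ time.*

A larger value of $B$ gives the optimal constant.

**Theorem 6** *Let $2\le k=o(\log n)$, and fix $0<\epsilon<1$.*

*(a) Put $B=\lfloor n^{(\log e)/k}\rfloor$. With $N=\lceil(1+\epsilon)c_k\log n\rceil$ samples, $\mathrm{DFL}_B$ learns any given unate function with $k$ inputs w.h.p. Its time is $n^{1+\log e+o(1)}$ at most, which is $O(n^{2.443})$.*

*(b) With $N\le(1-\epsilon)c_k\log n$ samples, every algorithm has success probability $o(1)$ on an OR function whose $k$ parents are chosen uniformly at random.*

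Part (b) is the counting bound of group testing [11]. Part (a) shows that one polynomial-time algorithm attains it for the whole unate class. By Equation (2), the greedy round alone is within a factor $1+(\log e)/k$ of this optimum.

### 4.3. The Threshold of the Greedy Round

**Theorem 7** *Fix a unate function $f$ with $k\ge2$ inputs, and fix $0\le\eta<1/2$. Then $c_g(f,\eta)\le1/\gamma_k(\eta)$, with equality if and only if $f$ is a generalized OR/AND function.*

Greedy and exhaustive search can also be compared on the same function.

**Theorem 8** *The maximum of $c_g(f,0)/c_*(f)$ over unate functions with between $2$ and $k$ inputs is $\Theta(k/\log k)$.*

The lower bound uses a biased version of the tribes function of Ben-Or and Linial [20].

### 4.4. The Time Complexity for Small Datasets

A *greedy chain* is a sequence $\emptyset=\mathbf U_0\subset\mathbf U_1\subset\dots\subset\mathbf U_k=\mathbf P$ in which the variable added to $\mathbf U_s$ attains $G(\mathbf U_s)$.

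**Theorem 9** *Fix any Boolean function $f$ with $k\ge2$ inputs. Let $N/\log n\to c>c_*(f)$, where $cG(\mathbf U)\ne1$ for all $\mathbf U\subsetneq\mathbf P$. Then w.h.p. DFL reaches $\mathbf P$ along a greedy chain and takes time $n^{\tau+o(1)}$, where*

$$\tau=\max\Big(\{1\}\cup\big\{k-s-cG(\mathbf U_s):\ 0\le s\le k-2,\ cG(\mathbf U_s)<1\big\}\Big).$$

**Corollary 3** *For a generalized OR/AND function with fixed $k\ge2$, DFL behaves w.h.p. as follows.*

| Range of $c$ | Time | Output |
|---|---|---|
| $0<c<1$ | $n^{1+o(1)}$ | wrong |
| $c_k<c<1/\gamma_k$ | $n^{k-c\gamma_k+o(1)}$ | correct |
| $c>1/\gamma_k$ | $n^{1+o(1)}$ | correct |

For $k\ge3$, the exponent thus jumps from $k-1$ to $1$ at $c=1/\gamma_k$.

## 5. Results

Table 3 evaluates the constants from their formulas. No simulations are involved.

**Table 3.** Thresholds for OR/AND functions, in units of $\log n$ samples.

| $k$ | Optimal, $c_k$ | Greedy, $1/\gamma_k$ | DFL exponent just above $c_k$ | Greedy with 10% noise |
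|---|---|---|---|---|
| 2 | 2.47 | 3.21 | 1.23 | 6.8 |
| 3 | 5.52 | 7.25 | 2.24 | 21.4 |
| 4 | 11.86 | 15.27 | 3.22 | 69.5 |
| 5 | 24.92 | 31.27 | 4.20 | 241.2 |

For $n=100$ and $k=3$, the slow interval of Corollary 3 corresponds to about $37\le N\le48$. This lies inside the range from 20 to 100 in which slow runs were reported in [14]. The comparison is only indicative, because the corollary is asymptotic.

## 6. Discussion

### 6.1. The Advantage of Conditioning

Theorem 4 does not hold for each input separately. For $f=X_1\vee(X_2\wedge\dots\wedge X_k)$, Equations (4) and (5) below give $I(X_2;Y)\le1/(4^{k-1}-1)$. A method that scores variables one at a time must detect this very small quantity. The greedy round needs only one informative parent at each step, and Corollary 1 supplies one with gain at least $2^{-k}$.

### 6.2. The Noise and Size of Training Datasets

The sample size $\Omega(2^k+k\log n)$ quoted in [14] is a lower bound from [3]. Theorem 6(b) shows that a size of this order is not sufficient in general, even for OR.

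Noise increases the greedy threshold considerably. For fixed $\eta>0$, Equations (4) and (5) give $\gamma_k(\eta)=\Theta(4^{-k})$.

### 6.3. Limitations

The inputs are assumed to be independent and uniform. The sharp constant in Theorem 6 concerns one gene, and hence a fraction $1-o(1)$ of the genes. For all genes simultaneously, Corollary 2 uses a larger constant. We do not determine the run time of DFL for $1\le c\le c_*(f)$, and we do not claim that the exponent $1+\log e$ is optimal.

## 7. Conclusions

OR and AND are the hardest unate functions for greedy search by mutual information. Their threshold is therefore a sharp guarantee for the whole class. Just below it, DFL learns them correctly but spends more than $n^{k-1}$ time per gene. Limiting the number of branches reduces the time to $O(n^{2.443})$ and attains the smallest possible worst-case sample size.

## Appendix

### Proofs of the Theorems

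#### A.1. Elementary Bounds

Let $X$ be a fair bit and $Y$ a nonconstant random bit. Put $t_y=\mathbb E[(-1)^X|Y=y]$. Then $\mathbb E\,t_Y^2=\mathrm{Corr}(X,Y)^2$ and $I(X;Y)=\mathbb E\,\phi(t_Y)$, where

$$\phi(t)=1-h\Big(\frac{1+t}2\Big)=\frac1{\ln2}\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)} .$$

The coefficients are positive and sum to $\phi(1)=1$. Hence

$$\frac{\mathrm{Corr}(X,Y)^2}{2\ln2}\le I(X;Y)\le\mathrm{Corr}(X,Y)^2.\tag{4}$$

Let $g$ and $Y$ be as in Theorem 4. Let $A$ be the set on which $g$ takes its less frequent value, choosing either value in a tie. After negating inputs, $A$ is closed downwards. In the notation of Section 2.2, we then have $b_j=\sum_{\mathbf x\in A}(-1)^{x_j}$. With $v=\mu(1-\mu)$, this gives

$$\mathrm{Corr}(X_j,Y)^2=\kappa(v)\frac{b_j^2}{a(2^m-a)},\qquad \kappa(v)=\frac{(1-2\eta)^2v}{(1-2\eta)^2v+\eta(1-\eta)}.\tag{5}$$

The function $\kappa$ is nondecreasing, and it equals one when $\eta=0$.

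For OR, we have $a=b_j=1$, so $\gamma_k\le1/(2^k-1)$. The event $Y=0$ alone contributes $2^{-k}$ to $\mathbb E\,\phi(t_Y)$, so $\gamma_k\ge2^{-k}$.

Next, write

$$\beta_k=\frac{2^k}{c_k}=1+\frac{\sigma_k}k,\qquad\sigma_k=(2^k-1)\log\Big(1+\frac1{2^k-1}\Big).$$

We have $(1-2^{-k})\log e\le\sigma_k\le\log e$. Thus $\sigma_{k+1}/\sigma_k\le1+1/(2^k-1)\le1+1/k$, and $\beta_k$ is nonincreasing. For $k\ge2$, we also have $\sigma_k>1>k/(2^k-1)$, which gives $c_k<2^k-1$. This proves Equation (2).

Finally, for OR and $|\mathbf U|=k-t$, we have $t/H(Y|\mathbf U)=2^k/\beta_t$. Its maximum over $t$ is $c_k$.

#### A.2. The Extremal Inequality

**Lemma 1** *Let $A\subset\{0,1\}^m$ be closed downwards, with $2\le a\le2^{m-1}$. Then*

$$\rho:=\frac{\sum_jb_j^2}{a(2^m-a)}>2\ln2\cdot\frac m{2^m-1}.\tag{6}$$

**Proof.** Note that $2\ln2<1.3863$. If $A$ is a subcube of codimension $d\le m-1$, then

$$\rho=\frac d{2^d-1}\ge\frac{m-1}{2^{m-1}-1}\ge\frac32\cdot\frac m{2^m-1}.$$

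Suppose that $A$ is not a subcube, so that $a\ge3$ and $m\ge3$. Put $b=\sum_jb_j$ and $z=\log(2^m/a)\in[1,m-1]$. Theorem 1 gives $b>az$. By the Cauchy–Schwarz inequality,

$$\rho\ge\frac{b^2}{ma(2^m-a)}\ge\frac{q(z)}m,\qquad q(z)=\frac{z^2}{2^z-1}.$$

The derivative of $q$ has the sign of $2-z\ln2/(1-2^{-z})$, which decreases in $z$. Hence the minimum of $q$ on an interval is attained at an endpoint.

*Case $m\ge6$.* We have $q(1)=1>2\ln2\cdot m^2/(2^m-1)$. Also,

$$q(m-1)>\frac{2(m-1)^2}{2^m-1}\ge\frac{25}{18}\cdot\frac{m^2}{2^m-1},$$

and $25/18>1.388$.

*Case $m=5$.* The right side of Equation (6) is below $0.224$. For $3\le a\le8$, we have $\rho\ge\min\{q(2),q(\log(32/3))\}/5>0.24$. For $8\le a\le16$, concavity gives $az\ge16$. Then $b\ge17$ and $\rho\ge289/1280>0.225$.

*Case $m=4$.* The right side is below $0.37$. For $a=3$, we have $b\ge8$ and $\rho\ge64/156>0.41$. For $4\le a\le8$, we have $b>az\ge8$. The number $b$ is even, since it equals $4a$ minus twice the number of edges inside $A$. Thus $b\ge10$ and $\rho\ge100/256>0.39$.

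*Case $m=3$.* The right side is below $0.6$. The set $A$ consists of the origin and two or three unit vectors, which gives $\rho=11/15$ or $\rho=3/4$. □

**Proof of Theorem 4.** If $a=1$, then $g$ is a generalized OR/AND function and equality holds. Let $a\ge2$, and put $v_0=2^{-m}(1-2^{-m})\le v$. Equations (4)–(6) give

$$\sum_jI(X_j;Y)\ge\frac{\kappa(v)\rho}{2\ln2}>\kappa(v_0)\frac m{2^m-1}\ge m\gamma_m(\eta).$$

The last step is the upper bound in Equation (4), applied to OR. □

**Proof of Corollary 1.** Let $s=|\mathbf U|$. Let $r'\ge1$ be the number of values of $\mathbf U$ that leave $f$ nonconstant. Apply Theorem 4 to each of these restrictions, and average over the $k-s$ remaining parents. This gives

$$G(\mathbf U)\ge r'\,2^{-s}\gamma_{k-s}(\eta).$$

For the OR function and a parent $X\notin\mathbf U$, independence of the inputs gives

$$2^{-s}\gamma_{k-s}(\eta)=I(X;Y|\mathbf U)=I(X;Y,\mathbf U)=\gamma_k(\eta)+I(X;\mathbf U|Y).$$

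The last term is positive when $s\ge1$. Indeed, given $Y=1$, the bit $X$ is biased if $\mathbf U=\mathbf 0$ and is fair otherwise. When $s=0$, the equality case follows from Theorem 4. Finally, $r'=r(\mathbf U)$ when $\eta=0$. □

#### A.3. The Empirical Scores

**Lemma 2** *Let $0\le\eta<1/2$, $\mathbf U\subsetneq\mathbf P$, $r=r(\mathbf U)$ and $0<\lambda\le1/2$.*

*(a) For $Z\notin\mathbf P$ and every real $\theta$,*

$$\Pr\big[N\hat I(Z;Y|\mathbf U)\ge\theta\big]\le(2/\lambda)^{2r}\,2^{-(1-\lambda)\theta}.$$

*(b) For $X\in\mathbf P\setminus\mathbf U$ and $\xi>0$, with probability at least $1-2\cdot2^{-\xi}$,*

$$N\hat I(X;Y|\mathbf U)\ge(1-2\lambda)N\,I(X;Y|\mathbf U)-4r-2\xi/\lambda .$$

**Proof.** Suppose that a column has frequency $\hat p$ of ones in a class of $M$ samples. Call $w=M(1-h(\hat p))$ its *weight* on that class. For independent fair bits, the Chernoff bound gives $\Pr[w\ge t]\le2\cdot2^{-t}$. Integration yields

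$$\mathbb E\,2^{(1-\lambda)w}\le1+2(1-\lambda)/\lambda\le2/\lambda.\tag{7}$$

Let $W_1$ be the sum of the weights on the $2r$ classes $\{\mathbf U=\mathbf u,Y=y\}$ with $\mathbf u$ open. Let $W_0$ be the sum on the $r$ classes $\{\mathbf U=\mathbf u\}$ with $\mathbf u$ open. Other values of $\mathbf U$ contribute nothing to the score. Hence $N$ times the score equals $W_1-W_0$.

(a) Condition on the columns of $\mathbf U$ and $Y$. The weights of $Z$ in $W_1$ are then independent and satisfy Equation (7). Since $W_0\ge0$, Markov's inequality gives the result.

(b) The column of $X$ is independent of the columns of $\mathbf U$. Equation (7), with $1/2$ in place of $\lambda$, therefore gives $\Pr[W_0\ge4r+2\xi]\le2^{-\xi}$.

Put $R(x,\mathbf u,y)=2\Pr[X=x|\mathbf u,y]\in[0,2]$, and let $R_i$ be its value on sample $i$. We have $R=1$ if $\mathbf u$ is not open. Empirical frequencies maximize the likelihood in each class, so $W_1\ge\sum_i\log R_i$.

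For $0\le R\le2$,

$$1+(1-\lambda)(R-1)-R^{1-\lambda}\ge\lambda(1-2\lambda)(R\ln R-R+1).\tag{8}$$

To check this, note that both sides and their first derivatives vanish at $R=1$. Their second derivatives are $\lambda(1-\lambda)R^{-1-\lambda}$ and $\lambda(1-2\lambda)/R$, and $(1-\lambda)2^{-\lambda}\ge1-2\lambda$.

Let $Q$ be the law under which $(\mathbf U,Y)$ has its true distribution and $X$ is an independent fair bit. Write $I=I(X;Y|\mathbf U)$. Then $\mathbb E_QR=1$ and $\mathbb E_Q[R\ln R]=I\ln2$. By Equation (8),

$$\mathbb E\,R^{-\lambda}=\mathbb E_QR^{1-\lambda}\le1-\lambda(1-2\lambda)I\ln2\le2^{-\lambda(1-2\lambda)I}.$$

By Markov's inequality, $\sum_i\log R_i\ge(1-2\lambda)NI-\xi/\lambda$ except with probability $2^{-\xi}$. Combine the two bounds, using $2\xi\le\xi/\lambda$. □

#### A.4. The Sample Complexity

**Proof of Theorem 5.** Put $\lambda=\epsilon/6$, and note that $\xi\ge k+3\ge4$.

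*Step 1: a parent is always among the $B$ best variables.* Fix $\mathbf U\subsetneq\mathbf P$, let $r=r(\mathbf U)$, and put

$$\theta=\frac{\log(n/B)+2r\log(2/\lambda)+\xi}{1-\lambda}.$$

By Lemma 2(a), the expected number of non-parents with score at least $\theta/N$ is at most $B2^{-\xi}$. Except with probability $2^{-\xi}$, there are fewer than $B$ of them.

By Corollary 1 and Lemma 2(b), except with probability $2\cdot2^{-\xi}$, some parent $X\notin\mathbf U$ satisfies

$$N\hat I(X;Y|\mathbf U)\ge(1-2\lambda)rN\gamma_k-4r-2\xi/\lambda .$$

We claim that the right side is at least $\theta$. After division by $r$, it suffices to check the case $r=1$. Equation (3) and $\gamma_k\ge2^{-k}$ give

$$N\gamma_k\ge(1+\epsilon)\log(n/B)+32\xi/\epsilon.$$

The term in $\log(n/B)$ is large enough because $(1-2\lambda)(1-\lambda)(1+\epsilon)\ge1$. For the other terms, $\log(12/\epsilon)\le4/\epsilon$ gives

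$$4+\frac{2\xi}\lambda+\frac{2\log(2/\lambda)+\xi}{1-\lambda}\le\frac{17\xi}\epsilon\le(1-2\lambda)\frac{32\xi}\epsilon .$$

This proves the claim. Except with probability $3\cdot2^{k-\xi}$, every $\mathbf U\subsetneq\mathbf P$ therefore has a parent among its $B$ best variables.

*Step 2: every row of the truth table is seen often.* The number $M_0$ of occurrences of a given row is binomial with mean $\nu=N2^{-k}$. Thus $\mathbb E\,e^{-\lambda M_0}\le e^{-\lambda(1-\lambda)\nu}$. By Markov's inequality, except with probability $2^{k-\xi}$, every row occurs at least $\ell$ times, where

$$\ell:=(1-\lambda)\nu-\frac\xi\lambda\ge\frac{\log n}{\beta_k}+20\xi .$$

The inequality follows from Equation (3).

*Step 3: no other set is consistent.* Condition on columns of $\mathbf P$ that satisfy Step 2. Let $\mathbf S\ne\mathbf P$ have size at most $k$. Put $\mathbf U=\mathbf S\cap\mathbf P$, $t=k-|\mathbf U|\ge1$ and $M=2^t$. Extend $\mathbf S\setminus\mathbf P$ to a vector $\mathbf Z$ of exactly $t$ columns by adding new independent fair columns. Adding columns preserves consistency.

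Fix an open value $\mathbf u$. Among the $M$ rows extending $\mathbf u$, some number $a$ have output one, with $1\le a\le M-1$. If $\mathbf S$ is consistent, there is a nonempty proper set $D\subset\{0,1\}^t$ such that, on the samples with $\mathbf U=\mathbf u$, we have $\mathbf Z\in D$ exactly when $Y=1$.

For a given $D$, put $j=\min\{|D|,M-|D|\}$. The probability of this event is at most

$$\left[\Big(\frac{|D|}M\Big)^a\Big(1-\frac{|D|}M\Big)^{M-a}\right]^\ell\le\omega_j^\ell,\qquad\omega_j=\frac jM\Big(1-\frac jM\Big)^{M-1}.$$

The function $p(1-p)^{M-1}$ is largest at $p=1/M$. Hence $\omega_j\le\omega_1=2^{-t\beta_t}\le2^{-t\beta_k}$. Since $j\le M/2$, we also have $\omega_j\le(1-j/M)^M\le e^{-j}$. At most $2M^j$ sets $D$ have a given value of $j$, and $Me^{-k-1}<1/3$. Therefore

$$\Pr[\mathbf S\text{ is consistent}]\le2^{-t\beta_k(\ell-k-1)}\cdot2\sum_{j\ge1}\big(Me^{-k-1}\big)^j\le2^{-t\beta_k(\ell-k-1)}.$$

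At most $(kn)^t$ sets $\mathbf S$ have a given value of $t$. The probability that any of them is consistent is thus at most

$$\sum_{t\ge1}\big(kn\,2^{-\beta_k(\ell-k-1)}\big)^t\le\sum_{t\ge1}2^{-18\xi t}\le2^{-\xi}.$$

The three steps fail with total probability at most $5\cdot2^{k-\xi}<\delta$. Otherwise, Step 1 puts $\mathbf P$ in the search tree, Step 3 prevents a halt at any other set, and Step 2 gives the complete truth table. □

**Proof of Corollary 2.** Apply Theorem 5 to each gene, with its own indegree and with $B=1$, $\epsilon=1$ and $\delta=n^{-2}$. Equation (3) holds because $c_m$ and $1/\gamma_m$ are at most $2^m$ for every $m\ge1$. When $\mathrm{DFL}_1$ succeeds, DFL follows the same first descent and halts at the same point, even if its depth limit is larger. The time follows from Equation (1). □

**Proof of Theorem 6.** (a) We have $B\ge\frac12n^{(\log e)/k}$. By Equation (2),

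$$\frac{\log(n/B)}{\gamma_k}\le2^k\Big(1-\frac{\log e}k\Big)\log n+2^k\le c_k\log n+2^k.$$

Apply Theorem 5 with $\epsilon/2$ and $\delta=1/\log n$. The additive terms are $o(2^k\log n)=o(c_k\log n)$, so Equation (3) holds for large $n$. Since $B^{k-1}\le n^{\log e}$ and $N=n^{o(1)}$, Equation (1) gives the time.

(b) An algorithm may ignore samples, so assume $N=\lfloor(1-\epsilon)c_k\log n\rfloor$. Put $p=(1+\epsilon)2^{-k}\le1/2$. Since $N2^{-k}\to\infty$, the output column has at most $pN$ zeros w.h.p. By concavity of $h$, the number of such columns is at most

$$2^{Nh(p)}\le2^{(1+\epsilon)Nh(2^{-k})}\le n^{(1-\epsilon^2)k}.$$

Fix the input columns and the random choices of the algorithm. Each output column then leads to one answer, while there are $\binom nk\ge(n/k)^k$ equally likely parent sets. The success probability is at most $(kn^{-\epsilon^2})^k+o(1)=o(1)$. □

#### A.5. The Thresholds and the Run Time

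In this section, $f$ is fixed and $N/\log n\to c\in(0,\infty)$.

**Proof of Theorem 3.** Let $\mathbf S\ne\mathbf P$ have size at most $k$, and put $\mathbf U=\mathbf S\cap\mathbf P$. Condition on the columns of $\mathbf P$. A fixed Boolean function of $\mathbf S$ equals one independently on each sample, with a probability that depends only on $\mathbf u$. It therefore matches $Y$ on all samples with probability at most $2^{-N\hat H(Y|\mathbf U)}$. There are $O(n^{k-|\mathbf U|})$ choices of the set and the function, and $\hat H(Y|\mathbf U)\to H(Y|\mathbf U)$ in probability. A union bound proves the first claim.

For the second claim, reveal the positions of the parents in a set $\mathbf U$ attaining $c_*(f)$. Given the input columns, the output column has entropy at most $NH(Y|\mathbf U)$. The set of remaining parents has entropy $(k-|\mathbf U|-o(1))\log n$. Fano's inequality bounds the error probability away from zero. □

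The next lemma uses the method of types, as does the analysis of separate testing [5].

**Lemma 3** *Fix $0\le\eta<1/2$ and $\mathbf U\subsetneq\mathbf P$, and write $G=G(\mathbf U)$. Let $K^{\ge}$ and $K^{>}$ count the non-parents whose scores are, respectively, at least and greater than the best score of a remaining parent.*

*(a) If $cG>1$, then $K^\ge=0$ w.h.p.*

*(b) If $cG<1$ and $|\mathbf U|\le k-2$, then both counts are $n^{1-cG+o(1)}$ w.h.p.*

**Proof.** The best score of a parent tends to $G$ in probability. By Lemma 2(a), the expected number of non-parents with score at least $G-\lambda$ is at most $n^{1-c(1-\lambda)(G-\lambda)+o(1)}$. Since $\lambda$ can be arbitrarily small, Markov's inequality proves (a) and the upper bound in (b).

For the lower bound, let $X$ attain $G$. For pairs $(\mathbf u,y)$ of positive probability, put $p_{\mathbf uy}=\Pr[X=1|\mathbf u,y]$. Then

$$\sum_{\mathbf u,y}\Pr[\mathbf u,y]\,\big(1-h(p_{\mathbf uy})\big)=G.\tag{9}$$

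The set $\mathbf U\cup\{X\}$ omits a parent, so it does not determine $Y$. Hence some open $\mathbf u$ has $\{p_{\mathbf u0},p_{\mathbf u1}\}\ne\{0,1\}$. Move these two numbers slightly farther apart within $[0,1]$, and call the resulting array $p'$.

A bit generated according to $p'$ has conditional MI $G'>G$ with $Y$. Indeed, let $\pi_y=\Pr[Y=y|\mathbf u]$ and $\bar p=\sum_y\pi_yp_{\mathbf uy}$. The derivative of $h(\bar p)-\sum_y\pi_yh(p_{\mathbf uy})$ with respect to $p_{\mathbf uy}$ has the sign of $p_{\mathbf uy}-\bar p$. If the move is small enough, the left side of Equation (9), evaluated at $p'$, is at most $G+\lambda$.

Condition on the columns of $\mathbf P$ and $Y$. Their empirical distribution is within $o(1)$ of the true one w.h.p. Let $N_{\mathbf uy}$ be the sizes of the classes. Consider a column with exactly $\lfloor p'_{\mathbf uy}N_{\mathbf uy}\rfloor$ ones in each class. Its score is $G'+o(1)$, which exceeds the score of every parent.

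By Stirling's formula, each non-parent has such a column with probability at least $n^{-c(G+\lambda)-o(1)}$. These events are conditionally independent. For small $\lambda$, their expected number tends to infinity, so $K^>\ge n^{1-c(G+\lambda)-o(1)}$ w.h.p. Let $\lambda\to0$. □

Apply part (a) to all $\mathbf U\subsetneq\mathbf P$, and part (b) to $\mathbf U=\emptyset$. For $k\ge2$, this gives

$$\frac1{G(\emptyset)}\le c_g(f,\eta)\le\max_{\mathbf U\subsetneq\mathbf P}\frac1{G(\mathbf U)}.\tag{10}$$

**Proof of Theorem 7.** By Corollary 1, the upper bound in Equation (10) is at most $1/\gamma_k(\eta)$. It is strictly smaller unless $f$ is a generalized OR/AND function. For those functions, the lower bound equals $1/\gamma_k(\eta)$. □

**Proof of Theorem 8.** *Upper bound.* Let $g$ be a nonconstant unate function on $m$ variables, and put $W=\sum_j(b_j/2^m)^2$. Theorem 1 and the Cauchy–Schwarz inequality give $W\ge\mu^2\log^2(1/\mu)/m$. Take the geometric mean of this bound and Theorem 2, using only the first bound when $m=1$. For an absolute constant $C_1>0$, we obtain

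$$W\ge C_1\,\mu^2\log(1/\mu)\,\frac{\log(2m)}m .$$

Since $h(\mu)\le2\mu\log(1/\mu)$ for $\mu\le1/2$, Equations (4) and (5) give

$$\sum_jI(X_j;g)\ge\frac W{2\mu\ln2}\ge C_2\,h(\mu)\,\frac{\log(2m)}m ,$$

where $C_2=C_1/(4\ln 2)$.

Apply this bound to every nonconstant restriction of $f$ by $\mathbf U$, with $m=k-|\mathbf U|$. Averaging over the values of $\mathbf U$ and the remaining parents yields

$$G(\mathbf U)\ge C_2\,\frac{\log(2m)}m\cdot\frac{H(Y|\mathbf U)}m\ge\frac{C_2\log(2k)}{k\,c_*(f)} .$$

Equation (10) gives the upper bound.

*Lower bound.* Let $d\ge2$, $L=2^d$ and $p=L^{-2}$. Let $f$ be the OR of $L$ AND terms on disjoint sets of $2d$ variables. Let $F_i$ be the event that term $i$ is the only true term. Then

$$\Pr[F_i]=p(1-p)^{L-1}\ge\frac{3p}4,\qquad\frac3{4L}\le\mu=\Pr[Y=1]\le\frac14 .$$

For each input, $b_j/2^{2dL}=p(1-p)^{L-1}\le p$. Equations (4) and (5) give $G(\emptyset)\le p^2/(\mu(1-\mu))\le2L^{-3}$. By Equation (10), $c_g(f,0)\ge L^3/2$.

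To bound $c_*(f)$, fix $\mathbf U\subsetneq\mathbf P$. Let $t_i$ be the number of variables of term $i$ outside $\mathbf U$. Let $\pi_i$ be the probability that term $i$ is true given $\mathbf U$. Then $\Pr[Y=1|\mathbf U]\le\sum_l\pi_l$.

On $F_i$, we have $\pi_i=2^{-t_i}$. For $l\ne i$, independence of the terms gives $\mathbb E[\pi_l|F_i]\le p/(1-p)$. Hence

$$\mathbb E\big[\Pr[Y=1|\mathbf U]\,\big|\,F_i\big]\le2^{-t_i}+1/L .$$

The function $-\log(2^{-t}+1/L)$ is concave in $t$. It is at least $t/3$ at $t=1$ and at $t=2d$, and therefore between them. The events $F_i$ are disjoint, so Jensen's inequality gives

$$H(Y|\mathbf U)\ge\sum_{i:\,t_i\ge1}\Pr[F_i]\;\mathbb E\big[-\log\Pr[Y=1|\mathbf U]\,\big|\,F_i\big]\ge\frac p4\sum_it_i .$$

Thus $c_*(f)\le4L^2$, and the ratio is at least $L/8$. For $k\ge16$, choose the largest $d$ with $2d\,2^d\le k$. Then $L=\Omega(k/\log k)$. □

**Proof of Theorem 9.** By Theorem 3, we may assume that $\mathbf P$ is the only consistent set of size at most $k$.

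A call on a subset of $\mathbf P$ eventually finds $\mathbf P$, so the search never returns from it. At each such call, the first parent tried is one of largest score. The scores of the parents converge in probability, so w.h.p. these choices form a greedy chain $(\mathbf U_s)$.

Let $K_s$ be the number of non-parents tried at $\mathbf U_s$ before the first parent. It lies between the two counts of Lemma 3. Each of these non-parents starts an unsuccessful search that scores $\Theta(n^{k-s-1})$ sets. The total number of scores computed is therefore

$$\Theta\Big(n+\sum_{s=0}^{k-2}K_s\,n^{k-s-1}\Big).$$

By Lemma 3, this is $n^{\tau+o(1)}$ w.h.p. Scoring and sorting add only logarithmic factors. □

**Proof of Corollary 3.** For a generalized OR/AND function, $c_*(f)=c_k$ and $G(\mathbf U)\ge G(\emptyset)=\gamma_k$. Use the count in the preceding proof. If $c>1/\gamma_k$, all $K_s$ vanish w.h.p. If $c_k<c<1/\gamma_k$, the term with $s=0$ is $n^{k-c\gamma_k+o(1)}$. It dominates the other terms, which are $O(n^{k-1})$.

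If $c<1$, then $(n-k)2^{-N}\to\infty$. Hence w.h.p. some non-parent has the same column as $Y$, and DFL halts in its first call with a single variable. □
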